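\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{[\![#1]\!]}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Outliers of sums of independent rank-one operators and the exact complexity of trace norm multitask learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The complexity of multitask learning with the trace norm is given by the top eigenvalue of a sum of $T$ independent rank-one operators. We identify the sources of outlying eigenvalues of such sums, assuming only boundedness and small fluctuations in each fixed direction. An outlier must be visible from a deterministic vector or from a single summand, and $O(\ln\ln T)$ moments suffice to locate the top of the spectrum. It follows that the theorems of Bai--Yin and Bai--Silverstein hold for bounded independent vectors in a Hilbert space whose one-dimensional marginals have $q>4$ bounded moments. This fails for $q=4$. For multitask learning we obtain an excess risk bound without logarithms whose complexity term is asymptotically exact.
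\end{abstract}

\section{Introduction}

Learning many tasks together saves examples only if their common structure is cheap to find. For regularization with the trace norm, Maurer and Pontil \cite{MP} showed that the total cost is governed by the largest eigenvalue of a sum of independent rank-one operators, one for each task. The tasks have different input distributions, possibly on an infinite dimensional feature space, so the summands have neither a common law nor independent coordinates. General inequalities estimate this eigenvalue up to constant or logarithmic factors, while the exact results of random matrix theory require much more structure. This paper gives a method which is exact and needs very little structure.

We recall the setting of \cite{MP}. Each of $T$ tasks provides $n$ examples $(X_i^t,Y_i^t)$, drawn from its own distribution, and all examples are independent. The inputs lie in the unit ball of a separable real Hilbert space $H$. Write $Q_xv=\ip{v}{x}x$ and $C=T^{-1}\sum_t\E Q_{X_1^t}$. The loss takes values in $[0,1]$ and is $L$-Lipschitz in the prediction. Let $\hat W$ minimize the task-averaged empirical risk over the maps $W=(w_1,\dots,w_T)$ with trace norm $\|W\|_1\le B\sqrt T$. By \cite[Section 5]{MP}, with probability at least $1-\beta$ its excess risk is at most
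\begin{equation}
L\mathcal R+\sqrt{\frac{2\ln(2/\beta)}{nT}},\qquad
\mathcal R=\frac{2B}{\sqrt{nT}}\,\E\Big\|\sum_tQ_{U_t}\Big\|_\infty^{1/2}.\label{risk}
\end{equation}
Here $U_t=n^{-1/2}\sum_i\sigma_i^tX_i^t$, the $\sigma_i^t$ are independent random signs, and $\mathcal R$ is the Rademacher complexity of the class of predictors.

Consider therefore arbitrary independent random vectors $V_1,\dots,V_T$ in $H$, and put
\[
S=\sum_tQ_{V_t},\qquad S_t=S-Q_{V_t},\qquad
\rho_q=\sup_{\|v\|\le1}\Big(\sum_t\E|\ip{V_t}{v}|^q\Big)^{1/q}.
\]
For a Borel set $I\subseteq\R$ let $I^\eps$ be its closed $\eps$-neighbourhood, $1_I(S)$ the spectral projection, and $N(I)$ the number of eigenvalues of $S$ in $I$, with multiplicity. The weight with which the $t$-th summand sees $I$ is
\[
m_t(I)=\|1_I(S)V_t\|^2+\|1_I(S_t)V_t\|^2 .
\]
Our main result is the following.

\begin{theorem}\label{main}
For every $\eps\in(0,1)$ there are $\delta>0$ and $K<\infty$ with the following property. Suppose that $\|V_t\|\le1$, $\|\E S\|_\infty\le1$ and $\rho_4\le\delta$. Let $p\ge1$.

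(i) If $\|\E1_{I^\eps}(S)\|_\infty\le\delta$, then
\[
\E N(I)\le Kp^4\Big(\sum_t\Pr\{m_t(I^\eps)>\delta^2/p^2\}+T^2e^{-2p}\Big).
\]

(ii) Conversely, if $I\subseteq[0,u]$, then
\[
\sum_t\Pr\{m_t(I)>\delta^2/p^2\}\le Kp^2(1+u)\,\E N(I^\eps).
\]

(iii) If $\lambda\ge1$, $k\ge K\ln(2p)$ is an integer and $\|\E S^k\|_\infty\le\lambda^k$, then
\[
\Pr\{\|S\|_\infty>(1+2\eps)\lambda\}\le Kp^4\Big(\sum_t\Pr\{\ip{S^kV_t}{V_t}>\lambda^{k+1}\}+T^2e^{-2p}\Big).
\]
\end{theorem}

The theorem turns weak information on the spectrum into control of every eigenvalue. To state an explicit consequence, consider the equation
\begin{equation}
G(z)=\Big(\sum_t\E\frac{Q_{V_t}}{1+\ip{G(z)V_t}{V_t}}-z\Big)^{-1}.\label{dyson}
\end{equation}
Lemma \ref{exist} constructs a solution for which $\ip{Gv}{v}$ and $\ip{Gv}{v}/(1+\ip{Gv}{v})$ are Stieltjes transforms of measures $\nu_v$ and $\nu_v^+$. Let $\Sigma$ be the smallest closed set which supports $\nu_v$ for all $v\in H$ and $\nu_x^+$ for all $x$ in the support of some $V_t$. This set is deterministic.

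\begin{theorem}\label{edge}
Let $a,b\in(0,1]$ and $q>4$. Suppose that $\|\E S\|_\infty\le a^2$, $\|V_t\|\le b$ and
\begin{equation}
\frac1T\sum_t\E\big|\sqrt T\ip{V_t}{v}\big|^q\le\kappa^q\quad\text{for all unit vectors }v.\label{mom}
\end{equation}
Then for $\eps\in(0,1)$, with $K$ depending only on $\eps,q,\kappa$,
\[
\Pr\{\operatorname{spec}(S)\subseteq\Sigma^\eps\}\ge1-KT^{-(q-4)/9}.
\]
Always $\max\Sigma\le(a+b)^2$. If $H=\R^M$, $\E S=a^2\mathrm{Id}$ and $\|V_t\|=b$, then $\Sigma$ is the interval $[(a-b)^2,(a+b)^2]$, with the point $0$ added if $T<M$.
\end{theorem}

For the learning problem this gives

\begin{theorem}\label{learn}
Suppose that for some $q>4$ and all unit vectors $v$
\begin{equation}
\frac1T\sum_t\E|\ip{X_1^t}{v}|^q\le\kappa^q\max\{\|C\|_\infty,1/T\}^{q/2}.\label{momX}
\end{equation}
Let $\eps>0$ and $T\ge T_0(\eps,q,\kappa)$. Then for every $n$
\[
\mathcal R\le(1+\eps)\,2B\Big(\sqrt{\frac{\|C\|_\infty}{n}}+\frac1{\sqrt{nT}}\Big).
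\]
If the inputs are unit vectors in $\R^M$ and $C=\mathrm{Id}/M$, the reverse inequality holds with $1-\eps$ in place of $1+\eps$.
\end{theorem}

\noindent Remarks:
\begin{enumerate}
\item Take $p$ to be a multiple of $\ln T$ in Theorem \ref{main}, and consider a region to which no fixed vector gives much spectral weight. There the expected number of eigenvalues agrees, up to powers of $\ln T$ and a shift by $\eps$, with the expected number of summands having an overlap of order $1/\ln T$ with the eigenspaces. An eigenvector shared evenly among the summands would have overlaps of order $T^{-1/2}$.

\item The trace method locates the norm with moments of order $\ln T$. Part (iii) needs only order $\ln\ln T$. Both quantities which it tests are lower bounds, since $\|\E S^k\|_\infty\le\E\|S\|_\infty^k$ and $\ip{S^kV_t}{V_t}\le\|S\|_\infty^{k+1}$.

\item The number $\rho_4^4$ bounds the variance of $\ip{Sv}{v}$ for unit vectors $v$, and the threshold $\delta$ does not depend on $T$. Theorem \ref{main} thus covers sparse and heavy-tailed models in which outliers do occur. For large $T$ its hypothesis on $\rho_4$ follows from (\ref{mom}) with any $q>2$.

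\item Apart from the bounds on $\|V_t\|$ and $\E S$, Theorem \ref{edge} only involves linear forms, averaged over $t$. For $T$ proportional to $M$ it gives both Bai--Yin edges for vectors of $6$-wise independent signs. It also gives them for a vector which picks one of two orthogonal subspaces of dimension $M/2$ at random and is then uniform on its sphere. The quadratic forms of this vector do not concentrate.

\item The condition $q>4$ is optimal. Let $V_t$ be uniform on the standard basis of $\R^{T^2}$. Then (\ref{mom}) holds with $q=4$ and $\kappa=1$, and $(a+b)^2\to1$. With probability tending to $1-e^{-1/2}$ two of the vectors coincide, and then $\|S\|_\infty\ge2$.

\item Under (\ref{momX}), Theorem \ref{learn} replaces the term $5\sqrt{(\ln(nT)+1)/(nT)}$ of \cite[Theorem 1]{MP} by $1/\sqrt{nT}$. In the main example of that paper the mixture of the input distributions is uniform on the sphere of $\R^M$. There $\mathcal R\sim2B(M^{-1/2}+T^{-1/2})/\sqrt n$ as $T\to\infty$, uniformly in $n$ and $M$, however the mixture is divided among the tasks.

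\item Our $\delta$ is exponentially small in $\eps^{-2}$, and we do not know whether the hypothesis on $\rho_4$ can be dropped. The lower bound in Theorem \ref{learn} concerns the Rademacher complexity and is not a minimax statement.
\end{enumerate}

The idea behind Theorem \ref{main} is as follows. If no summand sees a part of the spectrum, then the corresponding eigenspace responds to the removal of a summand as if it were protected by a spectral gap. We reveal the summands in random order and find that the information about this eigenspace grows at most exponentially, at a bounded rate. A fixed proportion of it must therefore be present before anything is revealed. This means that a deterministic vector sees the eigenspace.

\section{Earlier work}

Dimension-free bounds for trace norm multitask learning are the subject of \cite{MP}. See \cite{KST} for a general approach to matrix regularizers and \cite{BKF} for estimation error with few examples per task. The operator inequalities in \cite{MP} descend from Rudelson \cite{Ru} and Oliveira \cite{Ol} and contain a logarithm. Under moment assumptions it can be removed, at the price of unspecified constants \cite{ALPT,Ti,Zh,JMSW}. For independent entries the order of the norm is known in great generality \cite{LHY,Me}. Estimates up to constants do not locate the edges of the spectrum.

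The limiting spectral distribution goes back to Marchenko and Pastur \cite{MaPa}. Its edges were shown to attract the extreme eigenvalues for independent entries \cite{BY}, and Bai and Silverstein \cite{BS} excluded outliers for linear images of such vectors. Chafa\"{\i} and Tikhomirov \cite{CT} obtained the edges for identically distributed isotropic vectors, under tail conditions on the norms of all their orthogonal projections. An anisotropic result under strong concentration of quadratic forms appears in \cite{WWF}. These two papers are the closest to Theorem \ref{edge}. The value $(a+b)^2$ is also the bound of Marcus, Spielman and Srivastava \cite{MSS}, who prove without any condition like (\ref{mom}) that it holds with positive probability.

General methods for excluding outliers include \cite{HT,CGTH}, which expand expected traces beyond the leading order, and the theory of intrinsic freeness and universality \cite{BBH,BH}; see also \cite{Tr,BKNPW}. Comparison with a Gaussian model is sharp when each summand is negligible. In our setting one summand may be as large as the sum, up to a constant factor.

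That outliers have local causes is known for particular random graphs. In critical Erd\H{o}s--R\'enyi graphs they come from vertices of high degree \cite{ADK,TY}, and random signings of regular graphs have none if neighbourhoods of radius $\gg(\ln\ln T)^2$ contain at most one cycle \cite{MOP}. Theorem \ref{main} establishes such a principle without any graph structure.

The interpolation by random revealing comes from the theory of noise sensitivity \cite{BKS}. It has been applied to eigenvectors in \cite{Ch,BLZ}, to show that the top eigenvector of a Wigner matrix is unstable. We use it in the opposite direction. The leave-one-out derivation of (\ref{dyson}) and the construction of its solution by iteration are standard techniques; see \cite{BS,HLN}.

\section{Notation and Tools}

The operator and Hilbert--Schmidt norms are $\|\cdot\|_\infty$ and $\|\cdot\|_2$. We complexify $H$ and extend $\ip{\cdot}{\cdot}$ \emph{bilinearly}, keeping the usual norm. We write $(x\otimes y)v=\ip{y}{v}x$. By Minkowski's inequality $\rho_q$ is unchanged if complex $v$ are admitted. With $C_t=\E Q_{V_t}$ we have $\|C_t\|_\infty\le\rho_4^2$. The Stieltjes transform of a measure $\mu$ is $g_\mu(z)=\int(x-z)^{-1}d\mu(x)$. The constant $K$ may change from line to line.

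Let $S=S'+Q_V$ be self-adjoint, $\im z>0$, $R=(S-z)^{-1}$ and $R'=(S'-z)^{-1}$. Both resolvents are symmetric for the bilinear form, and the resolvent identity gives
\begin{equation}
R'-R=RV\otimes R'V,\qquad RV=(1-\ip{RV}{V})R'V=\frac{R'V}{1+\ip{R'V}{V}}.\label{SM}
\end{equation}
If $Se=xe$ and $S'f=yf$, then
\begin{equation}
(x-y)\ip{e}{f}=\ip{V}{e}\ip{V}{f}.\label{overlap}
\end{equation}

We use two published inequalities. For martingale differences $d_t$ and $m\ge2$, Rio \cite{Rio} proves
\begin{equation}
\Big\|\sum_td_t\Big\|_{L^m}^2\le(m-1)\sum_t\|d_t\|_{L^m}^2.\label{rio}
\end{equation}
For complex $d_t$ it follows with an extra factor $2$. If $\|V_t\|\le1$, then by \cite[Theorem 8]{MP}
\begin{equation}
\begin{gathered}
\Pr\{\|S\|_\infty>2\|\E S\|_\infty+u\}\le4T^2e^{-u/12},\\
\sqrt{\E\|S\|_\infty}\le\sqrt{\|\E S\|_\infty}+\sqrt{6(\ln(4T^2)+1)}.
\end{gathered}\label{oliv}
\end{equation}

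\begin{lemma}\label{conc}
Let $\|V_t\|\le1$, $q\ge4$ and $\eta=\im z\ge2\rho_q$. Let $R$ and $R_t$ be the resolvents at $z$ of $S_0+S$ and $S_0+S_t$, where $S_0$ is a fixed bounded self-adjoint operator on $H$. For complex $v,w$ of norm at most one,
\begin{align}
\Big(\sum_t\E|\ip{R_tv}{V_t}|^q\Big)^{1/q}&\le2\rho_q/\eta,\label{c1}\\
\Big(\sum_t\E|\ip{(R_t-R)v}{w}|^{q/2}\Big)^{2/q}&\le4(1+\eta^{-1})\rho_q^2/\eta^2,\label{c2}\\
\|\ip{(R-\E R)v}{w}\|_{L^{q/2}}&\le8\sqrt q\,T^{1/2-2/q}(1+\eta^{-1})\rho_q^2/\eta^2.\label{c3}
\end{align}
\end{lemma}

\begin{proof}
Let $Y$ be the left side of (\ref{c1}). It is unchanged if $V_t$ is replaced by an independent copy $V_t'$. By (\ref{SM}),
\[
\ip{R_tv}{V_t'}=\ip{Rv}{V_t'}+\ip{RV_t}{V_t'}\ip{R_tv}{V_t}.
\]
Integrating first over the copies gives $Y\le\rho_q/\eta+(\rho_q/\eta)Y$, hence (\ref{c1}). Also
\[
\ip{(R_t-R)v}{w}=(1-\ip{RV_t}{V_t})\ip{R_tv}{V_t}\ip{R_tw}{V_t},
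\]
so (\ref{c2}) follows by the Cauchy--Schwarz inequality. Since $R_t$ does not depend on $V_t$, the $t$-th Doob martingale difference of $\ip{Rv}{w}$ has $L^{q/2}$-norm at most $2\|\ip{(R_t-R)v}{w}\|_{L^{q/2}}$. Now (\ref{rio}), H\"older's inequality in $t$ and (\ref{c2}) give (\ref{c3}).
\end{proof}

\begin{lemma}\label{smooth}
Let $\Sigma\subseteq[-4,4]$ be closed, $\eps\in(0,1)$ and $u\ge1$. There is a function $k$ with $\|k\|_{L^1}\le Ke^{5u}$ such that
\[
\mu(\R\setminus\Sigma^\eps)\le\int|k(x)|\,|g_\mu(x+5i)-g_\nu(x+5i)|\,dx+Ku^{-3}
\]
whenever $\mu,\nu$ are positive measures of equal mass at most one and $\nu$ is supported on $\Sigma$. Here $K$ depends only on $\eps$.
\end{lemma}

\begin{proof}
Mollify to get $1_\Sigma\le\phi\le1_{\Sigma^\eps}$ with $|\hat\phi(y)|\le K(1+|y|)^{-4}$ and $|\hat\phi'|\le K$. Then $\mu(\R\setminus\Sigma^\eps)\le\int\phi\,d(\nu-\mu)$. Define $k$ by
\[
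\hat k(y)=e^{5|y|}\hat\phi(y)\min\{1,(u+1-|y|)_+\}.
\]
We have $\|k\|_{L^1}\le K(\|\hat k\|_{L^2}+\|\hat k'\|_{L^2})\le Ke^{5u}$. The Poisson kernel $\pi^{-1}\im(x-5i)^{-1}$ has Fourier transform $e^{-5|y|}$, so its convolution with $k$ is uniformly within $Ku^{-3}$ of $\phi$. Integrate this convolution against $\nu-\mu$.
\end{proof}

\section{Sums of random operators}

In this section we prove Theorem \ref{main}. Constants depend only on $\eps$. Put
\[
\eta=10^{-4}\eps^4e^{-24/\eps^2},\qquad\delta=\eta^2 .
\]
Fix $\lambda\in\R$ and $p\ge1$, and let $J=[\lambda-\eps,\lambda+\eps]$, $z=\lambda+i\eta$ and
\[
\psi=(\varphi-e^{-p})_+,\qquad\varphi(x)=\exp\big(-(p/\eta)(|x-\lambda|-\eta)_+\big).
\]
The function $\psi$ has values in $[0,1]$, is at least $1/2$ for $|x-\lambda|\le\eta$ and vanishes for $|x-\lambda|\ge2\eta$. Let $\psi[x,y]=(\psi(x)-\psi(y))/(x-y)$, with $\psi[x,x]=0$. Since $\ln\varphi$ is $(p/\eta)$-Lipschitz,
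\begin{equation}
|\psi[x,y]|\le(p/\eta)\min\{1,\ \psi(x)+\psi(y)+e^{-p}\}.\label{loglip}
\end{equation}
Define
\[
F=\psi(S),\quad F_t=\psi(S_t),\quad\Delta_t=F-F_t,\quad
\xi_t=(S-z)^{-1}V_t,\quad\zeta_t=F_tV_t,
\]
and let $\chi_t$ be the indicator of the event $m_t(J)>\delta^2/p^2$. The next lemma is deterministic. It says that first order perturbation theory describes $\Delta_t$ when $\chi_t=0$, although $Q_{V_t}$ is not small and there may be no spectral gap.

\begin{lemma}\label{one}
We have $\|\xi_t\|\le2/\eps+\chi_t/\eta$ and
\[
\Delta_t=-\xi_t\otimes\zeta_t-\zeta_t\otimes\xi_t+E_t,\qquad
\|E_t\|_2\le240\eta\eps^{-4}\|\zeta_t\|+Kp(e^{-p}+\chi_t).
\]
\end{lemma}

\begin{proof}
Drop the index $t$, and let $R,R'$ be the resolvents of $S,S_t$ at $z$. Take orthonormal eigenbases $(e_i)$ of $S$ and $(f_j)$ of $S_t$, with eigenvalues $x_i$ and $y_j$. By (\ref{overlap}),
\[
\ip{\Delta f_j}{e_i}=\psi[x_i,y_j]\ip{V}{e_i}\ip{V}{f_j}.
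\]
Thus $\|\Delta\|_2\le p/\eta$. As $\|\xi\|\le1/\eta$ and $\|\zeta\|\le1$, the case $\chi=1$ is settled.

Let $\chi=0$. Then $1_J(S)V$ and $1_J(S_t)V$ have norm at most $\eta^2/p$, and so $\|RV\|,\|R'V\|\le2/\eps$. The operator
\[
E'=\Delta+FV\otimes R'V+\xi\otimes\zeta
\]
has entries $k(x_i,y_j)\ip{V}{e_i}\ip{V}{f_j}$, where
\[
k(x,y)=\psi[x,y]+\frac{\psi(x)}{y-z}+\frac{\psi(y)}{x-z}.
\]
Suppose $y\notin J$. Then $\psi(y)=0$, and either $\psi(x)=k(x,y)=0$ or
\[
|k(x,y)|=\frac{\psi(x)|x-z|}{|x-y||y-z|}\le6\eta\eps^{-2}\psi(x).
\]
The symmetric bound holds if $x\notin J$. If $x,y\in J$, then (\ref{loglip}) gives $|k(x,y)|\le2(p/\eta)(\psi(x)+\psi(y)+e^{-p})$. Writing $r=\|FV\|+\|\zeta\|$, we obtain
\begin{align*}
\|E'\|_2&\le\frac{6\eta}{\eps^2}r+\frac{2p}\eta\Big(\|FV\|\,\|1_J(S_t)V\|+\|1_J(S)V\|\,\|\zeta\|+e^{-p}\Big)\\
&\le8\eta\eps^{-2}r+2pe^{-p}/\eta .
\end{align*}

It remains to compare $FV$ with $\zeta$. Apply the transpose of $E'$ to $V$. Since $\Delta$ is symmetric and $\Delta V=FV-\zeta$, we find
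\[
d:=FV-(1-\ip{RV}{V})\zeta=(E')^{\mathsf T}V-\ip{FV}{V}R'V .
\]
Now $|\ip{FV}{V}|\le\|FV\|\,\|1_J(S)V\|\le\eta r$, so
\[
\|d\|\le10\eta\eps^{-2}r+2pe^{-p}/\eta .
\]
On the other hand $r\le(4/\eps)\|\zeta\|+\|d\|$. As $10\eta\eps^{-2}\le1/2$, it follows that $r\le(8/\eps)\|\zeta\|+4pe^{-p}/\eta$. Therefore $\|d\|$ and $\|E'\|_2$ are both at most $80\eta\eps^{-3}\|\zeta\|+4pe^{-p}/\eta$. Finally (\ref{SM}) gives $FV\otimes R'V=\zeta\otimes\xi+d\otimes R'V$. Hence $E=E'-d\otimes R'V$, and the bound follows.
\end{proof}

\begin{lemma}\label{window}
Under the assumptions of Theorem \ref{main}, if $\|\E1_J(S)\|_\infty\le\delta$, then
\[
\E\|F\|_2^2\le Kp^2\Big(Te^{-2p}+\sum_t\E\chi_t\Big).
\]
\end{lemma}

\begin{proof}
Let $P=1_J(S)$. If $0\notin J$, then $F$ has rank at most $T$. If $0\in J$, then $\mathrm{Id}-P$ has rank at most $T$ and expectation at least $\mathrm{Id}/2$, so $\dim H\le2T$. In both cases $\|F\|_2$ is bounded.

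Let $A\subseteq\{1,\dots,T\}$ contain each index independently with probability $s$, independently of the vectors. Write $\E_A$ for integration over the $V_t$ with $t\notin A$, and set
\[
h(s)=\E\|\E_AF\|_2^2,\qquad0\le s\le1 .
\]
This is a polynomial with $h(0)=\|\E F\|_2^2$ and $h(1)=\E\|F\|_2^2$. From $F=FP$,
\[
h(0)=\E\operatorname{tr}(FP\,\E F)\le\sqrt{h(1)}\,\big(\E\|P\,\E F\|_2^2\big)^{1/2}\le\sqrt{\delta\,h(1)h(0)},
\]
and so
\begin{equation}
h(0)\le\delta h(1).\label{start}
\end{equation}

For a family $x=(x_t)$ of random scalars, vectors or Hilbert--Schmidt operators put
\[
\tn{x}=\Big(\sum_t\E\|x_t\|^2\Big)^{1/2},\qquad\bar x_t=\E_{A\cup\{t\}}x_t .
\]
Let $\Gamma=p\tn{e^{-p}+\chi}$. Differentiating in the inclusion probability of each index, and using orthogonality of martingale increments, we get
\begin{equation}
h'(s)=\sum_t\E\|\E_{A\cup\{t\}}F-\E_{A\setminus\{t\}}F\|_2^2\le\tn{\bar\Delta}^2 .\label{russo}
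\end{equation}
The inequality holds because $\E_{A\setminus\{t\}}F$ is the best approximation of $\E_{A\cup\{t\}}F$ by a function not depending on $V_t$, and $\E_{A\cup\{t\}}F_t$ is such a function.

We first bound $\bar\zeta_t=(\E_AF_t)V_t$. The operator $\E_AF_t=\E_AF-\E_A\Delta_t$ is independent of $V_t$, so $\E\|\bar\zeta_t\|^2=\E\|(\E_AF_t)C_t^{1/2}\|_2^2$. Since $\sum_tC_t\preceq\mathrm{Id}$ and $\|C_t^{1/2}\|_\infty\le\delta$,
\begin{equation}
\tn{\bar\zeta}\le\sqrt{h(s)}+\delta\tn{\Delta}.\label{zeta}
\end{equation}
For $s=1$ this bounds $\tn\zeta$. Lemma \ref{one} gives $\tn\Delta\le(5/\eps)\tn\zeta+K\Gamma$. As $5\delta/\eps\le1/2$, the two bounds combine to
\begin{equation}
\tn\zeta\le2\sqrt{h(1)}+K\Gamma,\qquad\tn\Delta\le(10/\eps)\sqrt{h(1)}+K\Gamma.\label{energy}
\end{equation}

Next we show that $\xi_t$ and $\zeta_t$ are nearly uncorrelated. Fix $A$ and the vectors indexed by $A\cup\{t\}$, and take the sum of their summands as $S_0$ in Lemma \ref{conc}. By (\ref{c3}) with $q=4$, for every complex unit vector $w$ the conditional standard deviation of $\ip{\xi_t}{w}$ is at most $32\delta^2\eta^{-3}=32\eta$. Hence for any scalar random variable $Y$,
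\[
\|\E_{A\cup\{t\}}[(\xi_t-\bar\xi_t)Y]\|^2\le(32\eta)^2\,\E_{A\cup\{t\}}|Y|^2 .
\]
Summing over the coordinates $Y$ of $\zeta_t$ gives
\[
\|\E_{A\cup\{t\}}(\xi_t\otimes\zeta_t)-\bar\xi_t\otimes\bar\zeta_t\|_2\le32\eta\big(\E_{A\cup\{t\}}\|\zeta_t\|^2\big)^{1/2}.
\]
Moreover $\|\bar\xi_t\|\,\|\bar\zeta_t\|\le(2/\eps)\|\bar\zeta_t\|+\bar\chi_t/\eta$. Insert these estimates in Lemma \ref{one}, and then use (\ref{zeta}) and (\ref{energy}):
\begin{align*}
\tn{\bar\Delta}&\le(4/\eps)\tn{\bar\zeta}+(64\eta+240\eta\eps^{-4})\tn\zeta+K\Gamma\\
&\le(4/\eps)\sqrt{h(s)}+700\eta\eps^{-4}\sqrt{h(1)}+K\Gamma .
\end{align*}
With (\ref{russo}) this is the differential inequality
\[
h'(s)\le48\eps^{-2}h(s)+3(700\eta\eps^{-4})^2h(1)+K\Gamma^2 .
\]
Gronwall's lemma and (\ref{start}) yield
\[
h(1)\le e^{48/\eps^2}\big(\eta^2+3(700\eta\eps^{-4})^2\big)h(1)+K\Gamma^2 .
\]
By the choice of $\eta$ the coefficient of $h(1)$ on the right is less than $1/2$. Thus $h(1)\le K\Gamma^2$, as claimed.
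\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) The spectrum of $S$ lies in $[0,T]$. Let $\lambda$ run through a maximal $\eta$-separated subset of $I\cap[0,T]$, which has at most $KT$ points. Each of the corresponding intervals $J$ lies in $I^\eps$, so Lemma \ref{window} applies to it, and $N(I)\le4\sum_\lambda\|F\|_2^2$. A real number belongs to at most $3/\eta$ of these intervals, and $m_t(\R)\le2$. Hence for fixed $t$ at most $Kp^2$ values of $\lambda$ have $\chi_t=1$, and none has unless $m_t(I^\eps)>\delta^2/p^2$. Summing Lemma \ref{window} over $\lambda$ proves (i).

(ii) First, $\sum_t\|1_I(S)V_t\|^2=\operatorname{tr}(S1_I(S))\le uN(I)$. Now let $P=1_{I^\eps}(S)$ and $P_t=1_I(S_t)$. By (\ref{overlap}), $\|P_t(\mathrm{Id}-P)\|_2\le\|P_tV_t\|/\eps$. Therefore
\[
\|P_tC_t^{1/2}\|_2\le\|PC_t^{1/2}\|_2+(\delta/\eps)\|P_tV_t\| .
\]
Since $\E\|P_tV_t\|^2=\E\|P_tC_t^{1/2}\|_2^2$ and $\delta/\eps\le1/2$, we get $\sum_t\E\|P_tV_t\|^2\le4\E N(I^\eps)$. So $\sum_t\E m_t(I)\le(u+4)\E N(I^\eps)$, and Markov's inequality gives (ii).

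(iii) Dividing the vectors by $\sqrt\lambda$ preserves the assumptions, so let $\lambda=1$. Take $I=(1+2\eps,\infty)$. Every term in the expansion of $\ip{(S_t+Q_{V_t})^kV_t}{V_t}$ is a product of nonnegative numbers $\ip{S_t^jV_t}{V_t}$. Thus $\ip{S_t^kV_t}{V_t}\le\ip{S^kV_t}{V_t}$, and
\[
m_t(I^\eps)\le2(1+\eps)^{-k}\ip{S^kV_t}{V_t},\qquad\|\E1_{I^\eps}(S)\|_\infty\le(1+\eps)^{-k}.
\]
For $k\ge K\ln(2p)$ we have $2(1+\eps)^{-k}\le\delta^2/p^2$, and (i) applies.
\end{proof}

\section{Proof of Theorem \ref{edge}}

Because of Theorem \ref{main}, the resolvent has to be estimated only at a fixed distance from the real axis. Write
\[
\Theta(Z)=\sum_t\E\frac{Q_{V_t}}{1+\ip{ZV_t}{V_t}},\qquad\Phi(Z)=(\Theta(Z)-z)^{-1}.
\]

\begin{lemma}\label{exist}
The iteration $G_0=-\mathrm{Id}/z$, $G_{j+1}=\Phi(G_j)$ converges for $|z|>(a+b)^2$ to a solution $G$ of (\ref{dyson}). For $v\in H$ and $\|x\|\le b$, the functions $\ip{Gv}{v}$ and $\ip{Gx}{x}/(1+\ip{Gx}{x})$ are Stieltjes transforms of positive measures $\nu_v$ and $\nu_x^+$. These have masses $\|v\|^2$ and $\|x\|^2$ and are supported in $[-(a+b)^2,(a+b)^2]$.
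\end{lemma}

\begin{proof}
Let $r=1/(b(a+b))$. On the ball $\|Z\|_\infty\le r$ we have $|1+\ip{Zx}{x}|\ge a/(a+b)$. So $\Theta$ is bounded there by $a(a+b)$ and is $r^{-2}$-Lipschitz. For $|z|>(a+b)^2$ we get $\|\Phi(Z)\|_\infty\le(|z|-a(a+b))^{-1}<r$, and $\Phi$ is a strict contraction of the ball. The limit $G$ is analytic in this region and self-adjoint for real $z$, and $zG\to-\mathrm{Id}$ at infinity.

Now let $\im z>0$ and suppose that $\im G_j\succeq0$ and $\im(zG_j)\succeq0$. Then $|1+\ip{G_jx}{x}|\ge\im z/|z|$, and both $\Theta(G_j)$ and $\Theta(G_j)/z$ have nonpositive imaginary part. Hence $G_{j+1}$ has the same two properties, and $\|G_{j+1}\|_\infty\le1/\im z$. By Vitali's theorem the two functions in the statement extend analytically to the upper half-plane, with nonnegative imaginary part. The Nevanlinna representation and their behaviour for $|z|>(a+b)^2$ complete the proof.
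\end{proof}

This proves $\max\Sigma\le(a+b)^2$. If $\E S=a^2\mathrm{Id}$ and $\|V_t\|=b$, then $G=g\,\mathrm{Id}$, where
\begin{equation}
g=\Big(\frac{a^2}{1+b^2g}-z\Big)^{-1}.\label{mp}
\end{equation}
This is the transform of the Marchenko--Pastur law $\nu$ on $[(a-b)^2,(a+b)^2]$, which has an additional atom at $0$ exactly if $a<b$, that is, if $T<M$. By (\ref{mp}), $b^2g/(1+b^2g)=(b/a)^2(1+zg)$, so $d\nu_x^+(y)=(b/a)^2y\,d\nu(y)$. The description of $\Sigma$ follows.

We turn to the probability bound. Constants now depend on $\eps,q,\kappa$, and we may assume that $T$ is large. By (\ref{mom}),
\[
\rho_q^2\le\kappa^2T^{2/q-1},\qquad\rho_4^2\le\kappa^2T^{-1/2}.
\]
Let $\im z=5$, let $R,R_t$ be the resolvents of $S,S_t$, and put
\[
\bar R=\E R,\qquad g_t=\ip{R_tV_t}{V_t},\qquad\bar g_t=\ip{\bar RV_t}{V_t}.
\]
All estimates below are uniform in the real part of $z$. By (\ref{c2}) with exponent $4$, $\|\E R_t-\bar R\|_\infty\le KT^{-1/2}$. Applying (\ref{c3}) to $S_t$, conditionally on $V_t$, we get
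\begin{equation}
\|g_t-\bar g_t\|_{L^{q/2}}\le KT^{-1/2}.\label{fluct}
\end{equation}
For complex unit vectors $v,w$, the identity $\mathrm{Id}+zR=RS$ and (\ref{SM}) give
\[
\ip{(\mathrm{Id}+z\bar R)v}{w}=\sum_t\E\frac{\ip{V_t}{v}\ip{R_tw}{V_t}}{1+g_t}.
\]
We make two substitutions on the right, using $|g_t|,|\bar g_t|\le1/5$, (\ref{c1}) and H\"older's inequality with exponents $4,4,2$. Replacing $g_t$ by $\bar g_t$ costs at most
\[
K\rho_4^2\Big(\sum_t\E|g_t-\bar g_t|^2\Big)^{1/2}\le KT^{-1/2}.
\]
Next we write an independent copy $V_t'$ for $V_t$, which does not change the expectation, and replace $R_t$ by $R$. Since $\ip{(R_t-R)w}{V_t'}=\ip{RV_t}{V_t'}\ip{R_tw}{V_t}$, this costs at most
\[
K\rho_4^2\Big(\sum_t\E|\ip{RV_t}{V_t'}|^2\Big)^{1/2}\le K\rho_4^3\sqrt T\le KT^{-1/4}.
\]
The resulting sum is $\ip{\bar R\,\Theta(\bar R)v}{w}$. Thus $\|\mathrm{Id}-\bar R(\Theta(\bar R)-z)\|_\infty\le KT^{-1/4}$. On the ball $\|Z\|_\infty\le1/2$, which contains $\bar R$ and $G$, the map $\Phi$ is bounded by $1/3$ and is $(4/9)$-Lipschitz. Hence $\|\bar R-\Phi(\bar R)\|_\infty\le KT^{-1/4}$, and
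\begin{equation}
\|\bar R-G\|_\infty\le KT^{-1/4}.\label{mean}
\end{equation}

Let $O=\R\setminus\Sigma^{\eps/2}$ and $\alpha=(q-4)/(4q)<1/4$. We use Lemma \ref{smooth} with $\eps/2$ and $u=(\alpha/5)\ln T$, so that $\|k\|_{L^1}\le KT^\alpha$. First compare the expected spectral measure of $S$ at a unit vector $v$ with $\nu_v$. By (\ref{mean}),
\begin{equation}
\|\E1_O(S)\|_\infty\le K(\ln T)^{-3}.\label{fixed}
\end{equation}
The spectral measures of $S_t$ and $S$ at $V_t$ have transforms $g_t$ and $g_t/(1+g_t)$. Comparing them with $\nu_{V_t}$ and $\nu_{V_t}^+$ gives
\[
m_t(O)\le K(\ln T)^{-3}+K\int|k(x)|\,|g_t-\bar g_t|(x+5i)\,dx .
\]
By (\ref{fluct}) the integral has $L^{q/2}$-norm at most $KT^{\alpha-1/2}$. Since $(1/2-\alpha)q/2=1+(q-4)/8$, Markov's inequality yields
\begin{equation}
\sum_t\Pr\{m_t(O)>K(\ln T)^{-3}\}\le K(\ln T)^{3q/2}\,T^{-(q-4)/8}.\label{rows}
\end{equation}
Apply Theorem \ref{main} (i) with $\eps/3$, $I=\R\setminus\Sigma^\eps$ and $p=q\ln T$. Then $I^{\eps/3}\subseteq O$. For large $T$ we have $\rho_4\le\delta$ and $K(\ln T)^{-3}\le\delta^2/p^2$. So (\ref{fixed}) and (\ref{rows}) give $\E N(I)\le KT^{-(q-4)/9}$, which proves Theorem \ref{edge}.

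\section{Proof of Theorem \ref{learn}}

Put $D=\sum_tQ_{U_t}$, $\Lambda=T\|C\|_\infty$ and $s=\max\{1,\sqrt\Lambda\}$. We may assume $\Lambda>0$. By (\ref{risk}) we have to compare $\E\|D\|_\infty^{1/2}$ with $\sqrt\Lambda+1$. Below, $o(1)$ refers to $T\to\infty$ and is uniform for fixed $q,\kappa$.

We have $\E D=TC$. Khintchine's inequality and (\ref{momX}) give
\begin{equation}
\sum_t\E|\ip{U_t}{v}|^q\le Ks^qT^{1-q/2}\qquad(\|v\|\le1).\label{momU}
\end{equation}
Also $\|U_t\|^2\le1+\omega_t$, with equality for unit inputs, where
\[
\omega_t=\frac1n\sum_{i\ne j}\sigma_i^t\sigma_j^t\ip{X_i^t}{X_j^t}.
\]
The moments of a Rademacher chaos of order two are equivalent. With Jensen's inequality this gives $\E|\omega_t|^q\le K\sup_{\|v\|\le1}\E|\ip{X_1^t}{v}|^q\le Ks^qT^{1-q/2}$. Hence $\omega=\max_t|\omega_t|$ satisfies
\begin{equation}
\|\omega\|_{L^q}\le KsT^{2/q-1/2}.\label{shell}
\end{equation}
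For $\tau\ge1$ let $U_t^\tau$ be the radial projection of $U_t$ onto the ball of radius $\tau$, and $D^\tau=\sum_tQ_{U_t^\tau}$. Then $D^\tau\preceq D\preceq(1+\omega/\tau^2)D^\tau$, so
\begin{equation}
\E\|D\|_\infty^{1/2}\le(1+\E\omega/\tau^2)^{1/2}\,(\E\|D^\tau\|_\infty)^{1/2}.\label{trunc}
\end{equation}

If $s>(\ln T)^2$, take $\tau^2=s$. The first factor in (\ref{trunc}) is $1+o(1)$ by (\ref{shell}). By (\ref{oliv}) the second is at most $\sqrt\Lambda+K\sqrt{s\ln T}=(1+o(1))\sqrt\Lambda$.

If $s\le(\ln T)^2$, take $\tau=1$. The first factor is again $1+o(1)$. By (\ref{momU}), Theorem \ref{edge} applies to $V_t=U_t^1/s$ with $a=\sqrt\Lambda/s$ and $b=1/s$. Its exceptional event has polynomially small probability, and $\E\|S\|_\infty^2\le K(\ln T)^2$ by (\ref{oliv}). Therefore $\E\|S\|_\infty\le(a+b)^2+o(1)$. Since $a+b\ge1$ and $D^1=s^2S$, the upper bound follows.

For the lower bound let the inputs be unit vectors and $C=\mathrm{Id}/M$. It is enough to consider sequences of problems with $T\to\infty$ along which $\Lambda$ has a limit in $[0,\infty]$.

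If $\Lambda\to0$, then $\|D\|_\infty\ge\|U_1\|^2\to1$ in probability. If $\Lambda\to\infty$, then for a unit vector $v$ the variable $\ip{Dv}{v}$ has mean $\Lambda$ and, by (\ref{momU}), variance at most $K\Lambda^2/T$. The claim follows in both cases.

In the remaining case $a$ and $b$ have positive limits. Let $V_t=U_t^1/s$ as before, $\im z=5$, and let $g$ be the transform in (\ref{mp}). Since $\sum_t\E Q_{U_t/s}=a^2\mathrm{Id}$ and $\|U_t\|^2=1+\omega_t$,
\[
\Theta(g\,\mathrm{Id})-\frac{a^2}{1+b^2g}\,\mathrm{Id}=\sum_t\E[\gamma_tQ_{U_t/s}]
\]
for scalars $\gamma_t$ with $|\gamma_t|\le K|\omega_t|$. By H\"older's inequality, (\ref{momU}) and (\ref{shell}), the norm of this operator is at most $K\|\omega\|_{L^2}=o(1)$. As $\Phi$ is a contraction, $\|G-g\,\mathrm{Id}\|_\infty\to0$. By (\ref{mean}) and (\ref{c3}), $\ip{Rv}{v}-g\to0$ in probability for any sequence of deterministic unit vectors $v$. So the spectral measure of $S$ at $v$ converges weakly in probability to a Marchenko--Pastur law with right endpoint $\lim(a+b)^2$. Hence $\|D\|_\infty\ge s^2\|S\|_\infty\ge(\sqrt\Lambda+1)^2-o(1)$ in probability. This completes the proof of Theorem \ref{learn}.

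\end{document}
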